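\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rl}[3]{\dfrac{#1}{#2}\;(#3)}
\newcommand{\sys}{\mathbf{M}}
\newcommand{\sysi}{\mathbf{M}^{\omega}}
\newcommand{\HAS}{\mathbf{HAS}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\gfp}{\mathsf{gfp}}
\newcommand{\pr}{\mathsf{Pr}}
\newcommand{\Target}{\mathsf{Target}}
\newcommand{\val}[1]{\lVert #1\rVert}
\newcommand{\pp}{{\perp\perp}}
\newcommand{\vD}{\vdash_{D}}

\title{A short proof of cut-elimination for the mu-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

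\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Mints and Studer that finitary proofs with induction and cut in the one-variable modal mu-calculus can be effectively turned into cut-free derivations with an $\omega$-rule. Our argument replaces their $\Omega$-rules by an orthogonality relation on sequents in the style of Girard and Okada, and it works for any number of variables. It is constructive, and the algorithm is obtained from it by realizability.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus adds least and greatest fixed points of positive operators to modal logic. Kozen gives two kinds of deductive systems for it. The first is finitary and relies on an induction rule~\cite{koz83}. The second has an $\omega$-rule, which infers a greatest fixed point from all its finite approximations~\cite{koz88}. We consider a sequent system $\sys$ of the first kind, with cut, and a system $\sysi$ of the second kind, without cut. The problem is to transform $\sys$-proofs effectively into $\sysi$-derivations.

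That the cut-free derivations exist follows from the completeness theorem of J\"ager, Kretz and Studer~\cite{jks}. Their proof saturates underivable sequents, assembles them into a Kripke countermodel, and establishes a truth lemma by means of sequences of ordinals. It does not operate on a given proof. Br\"unnler and Studer~\cite{bs} obtain a procedure for a fragment of the language by using nested sequents. More recently, Bauer and Saurin~\cite{bauer} eliminate cuts from non-wellfounded proofs, and Afshari and Kloibhofer~\cite{ak} from cyclic proofs for the alternation-free fragment. These two results concern calculi other than $\sysi$.

Mints and Studer~\cite{ms} solve the problem for the fragment with one variable. They add a connective that marks the greatest fixed points destined to be cut, stratify formulae by the nesting of fixed points, and set up a hierarchy of intermediate systems with two versions of Buchholz' $\Omega$-rule~\cite{buchholz}. An $\sys$-proof is embedded into this hierarchy, its cuts are reduced, and the result is collapsed. Each of the three stages involves transfinite induction on derivations.

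Terui~\cite{terui} shows, for second order logic, that the $\Omega$-rule is closely related to the algebraic cut-elimination method of Maehara~\cite{maehara} and Okada~\cite{okada}. In Okada's version, which builds on Girard's phase semantics~\cite{girard}, a formula is interpreted by a set of sequents that equals its double orthogonal. De, Jafarrahmani and Saurin~\cite{djs} extend this method to linear logic with fixed points, treating a system with induction rules as well as an infinitely branching one. Theirs is the work closest to ours; see also~\cite{sgs} for the intuitionistic case and~\cite{fss} for the $\omega$-rule of action logic. Avigad~\cite{avigad} explains how constructive algebraic proofs yield cut-elimination algorithms.

Here we apply these known techniques to $\sys$ and $\sysi$. The simplification comes from letting the two systems play different roles. We define orthogonality by means of $\sysi$, but prove soundness only for $\sys$. The induction rule then holds by the definition of a least fixed point and never has to be simulated. The $\omega$-rule never has to be shown sound: all we use is that a greatest fixed point lies below its finite approximations. What remains is one induction on the finite $\sys$-proof and some inductions on formulae. There are no intermediate systems, levels, ordinals or Kripke models, and there is no induction on infinite derivations. Since nothing depends on the number of variables, we allow arbitrarily many.

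The implication from $\sys$ to $\sysi$ is Corollary~\ref{c:main}, whose proof is self-contained. Its effective form is Corollary~\ref{c:eff}, for which we quote only the soundness of number realizability. Unlike the procedure of~\cite{ms}, the resulting algorithm evaluates the given proof instead of permuting its cuts, and its verification uses impredicative comprehension. As in the main result of~\cite{ms}, the input is a finite $\sys$-proof; we do not treat cuts in arbitrary infinitary derivations.

\section{Syntax}

{\em Operator forms} are built from atomic propositions $p$ and variables $X$, countably many of each, by the grammar
\[
A ::= p \mid \overline{p} \mid X \mid A\land A \mid A\lor A \mid \Box A \mid \Diamond A \mid \mu X.A \mid \nu X.A .
\]
A {\em formula} is an operator form with no free variables. The language of~\cite{ms} is the {\em one-variable fragment}, in which a single fixed variable is used throughout.

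The negation $\lnot A$ results from $A$ by exchanging $p$ with $\overline p$, $\land$ with $\lor$, $\Box$ with $\Diamond$, and $\mu$ with $\nu$, leaving variables as they are. We put $\top := p\lor\overline p$ for some fixed $p$. In the context of $\mu X.A$ or $\nu X.A$, we write $A(F)$ for $A[X:=F]$, the result of replacing the free occurrences of $X$ by the formula $F$. Further, $A^0(F):=F$ and $A^{i+1}(F):=A(A^i(F))$. Only formulae are ever substituted, so no variable can be captured.

\section{System $\sys$}

A {\em sequent} $\Gamma,\Delta,\Pi,\Sigma$ is a finite set of formulae. The comma denotes union, and $\Diamond\Gamma:=\{\Diamond F : F\in\Gamma\}$. Figure~\ref{f:M} shows the finitary system of~\cite{ms}.

\begin{figure}[ht]
\centering
\fbox{\parbox{.9\linewidth}{
\[
\Gamma,p,\overline p \qquad\qquad \Gamma,\mu X.A,\lnot\mu X.A
\]
\[
\rl{\Gamma,F,G}{\Gamma,F\lor G}{\lor}\qquad
\rl{\Gamma,F\qquad\Gamma,G}{\Gamma,F\land G}{\land}\qquad
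\rl{\Gamma,F}{\Diamond\Gamma,\Box F,\Sigma}{\Box}
\]
\[
\rl{\Gamma,A(\mu X.A)}{\Gamma,\mu X.A}{\clo}\qquad
\rl{\lnot(A(F)),F}{\lnot\mu X.A,F}{\ind}\qquad
\rl{\Gamma,F\qquad\Gamma,\lnot F}{\Gamma}{\cut}
\]
}}
\caption{System $\sys$}\label{f:M}
\end{figure}

\section{System $\sysi$}

Derivations in $\sysi$ are well-founded trees built from the axioms $\Gamma,p,\overline p$, the rules $(\lor)$, $(\land)$, $(\Box)$, $(\clo)$, and the rule
\[
\rl{\Gamma,A^i(\top)\quad\text{for all } i\in\mathbb N}{\Gamma,\nu X.A}{\omega}.
\]

\begin{definition}
A {\em target} is a set $D$ of sequents that contains the axioms of $\sysi$ and is closed under the rules of $\sysi$ and under weakening, that is, the passage from $\Gamma$ to $\Gamma,\Delta$.
\end{definition}

The example to keep in mind is
\[
D_0:=\{\Gamma : \sysi\vdash\Gamma,\Sigma\text{ for every sequent }\Sigma\}.
\]
It is a target because $(\Box)$ has weakening built in, while the axioms and the other rules allow arbitrary side formulae.

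\section{Orthogonality}\label{s:orth}

In Sections~\ref{s:orth}--\ref{s:cut} we fix a target $D$ and write $\vD\Gamma$ for $\Gamma\in D$. For a set $S$ of sequents let
\[
S^\perp:=\{\Delta :\ \vD\Delta,\Sigma\text{ for all }\Sigma\in S\}
\qquad\text{and}\qquad
\Diamond S:=\{\Diamond\Delta : \Delta\in S\}.
\]
The operation $\perp$ reverses inclusions and satisfies $S\subseteq S^\pp$ and $(S\cup T)^\perp=S^\perp\cap T^\perp$. We call $S$ {\em closed} if $S=S^\pp$. It follows that every $S^\perp$ is closed, that intersections of closed sets are closed, and that $S^\pp$ is the least closed superset of $S$. On closed sets, $\perp$ is an order-reversing involution. Since $D$ admits weakening, so does every closed set. Since $\Delta\cup\Delta=\Delta$, we have
\begin{equation}\label{e:contr}
S\cap S^\perp\subseteq D.
\end{equation}

A monotone map $f$ on closed sets has the least and greatest fixed points
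\[
\lfp(f):=\bigcap\{S\text{ closed} : f(S)\subseteq S\},
\qquad
\gfp(f):=\Bigl(\bigcup\{S\text{ closed} : S\subseteq f(S)\}\Bigr)^\pp .
\]
This is the usual Knaster--Tarski argument. For $L=\lfp(f)$ we have $f(L)\subseteq f(S)\subseteq S$ for each $S$ in the first family, so $f(L)\subseteq L$. Then $f(L)$ itself belongs to that family, so $L\subseteq f(L)$. The argument for $\gfp(f)$ is dual.

\begin{definition}\label{d:val}
A {\em valuation} $v$ assigns closed sets to variables. We define $\val{A}_v$ by $\val{X}_v:=v(X)$ and
\begin{align*}
\val{p}_v&:=\{\{p\}\}^\perp, &
\val{\overline p}_v&:=\{\{p\}\}^\pp,\\
\val{A\land B}_v&:=\val{A}_v\cap\val{B}_v, &
\val{A\lor B}_v&:=(\val{A}_v\cup\val{B}_v)^\pp,\\
\val{\Box A}_v&:=(\Diamond\val{A}_v)^\pp, &
\val{\Diamond A}_v&:=\bigl(\Diamond(\val{A}_v^\perp)\bigr)^\perp,\\
\val{\mu X.A}_v&:=\lfp\bigl(S\mapsto\val{A}_{v[X:=S]}\bigr), &
\val{\nu X.A}_v&:=\gfp\bigl(S\mapsto\val{A}_{v[X:=S]}\bigr).
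\end{align*}
\end{definition}

By induction on $A$, the set $\val{A}_v$ is closed, is monotone in $v$, and depends only on the values of $v$ at the free variables of $A$. In particular, the last two clauses do give fixed points. For formulae we omit $v$. Let $v^\perp$ be the valuation $X\mapsto v(X)^\perp$.

\begin{lemma}\label{l:basic}
For every operator form $A$, formula $F$ and valuation $v$ we have
\begin{enumerate}
\item $\val{A[X:=F]}_v=\val{A}_{v[X:=\val{F}]}$,
\item $\val{\lnot A}_{v^\perp}=\val{A}_v^\perp$; in particular, $\val{\lnot F}=\val{F}^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are shown by induction on $A$. The first is immediate, as $F$ has no free variables. The second holds by definition for atoms, negated atoms and variables. For $\land$, $\lor$, $\Box$, $\Diamond$ it amounts, in this order, to the following identities for closed $S$ and $T$:
\begin{align*}
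(S^\perp\cup T^\perp)^\pp&=(S\cap T)^\perp, &
S^\perp\cap T^\perp&=(S\cup T)^{\perp\perp\perp},\\
(\Diamond(S^\pp))^\perp&=(\Diamond S)^{\perp\perp\perp}, &
(\Diamond(S^\perp))^\pp&=\bigl((\Diamond(S^\perp))^\perp\bigr)^\perp .
\end{align*}
They follow from the properties of $\perp$ listed above. For $\mu X.B$ and $\nu X.B$, put $f(S):=\val{B}_{v[X:=S]}$ and $g(S):=\val{\lnot B}_{v^\perp[X:=S]}$. The induction hypothesis says $g(S^\perp)=f(S)^\perp$. Thus $\perp$ is an order-reversing bijection between the fixed points of $f$ and those of $g$, whence $\gfp(g)=\lfp(f)^\perp$ and $\lfp(g)=\gfp(f)^\perp$.
\end{proof}

\section{Embedding}

We now interpret $\sys$-proofs by inclusions between sets of sequents. Put
\[
\Gamma^*:=\{\Delta : \Delta\in\val{F}^\perp\text{ for all }F\in\Gamma\},
\]
which is a closed set, and call $\Gamma$ {\em valid} if $\Gamma^*\subseteq D$.

\begin{lemma}\label{l:valid}
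The sequent $\Gamma,F$ is valid if and only if\/ $\Gamma^*\subseteq\val{F}$. In particular, $\lnot G,F$ is valid if and only if\/ $\val{G}\subseteq\val{F}$.
\end{lemma}

\begin{proof}
Let $\Gamma,F$ be valid and $\Delta\in\Gamma^*$. For each $\Sigma\in\val{F}^\perp$, weakening puts $\Delta,\Sigma$ into $\Gamma^*\cap\val{F}^\perp=(\Gamma,F)^*$, so $\vD\Delta,\Sigma$. Hence $\Delta\in\val{F}^\pp=\val{F}$. The converse follows from~\eqref{e:contr}. Finally, $\{\lnot G\}^*=\val{G}$ by Lemma~\ref{l:basic}.
\end{proof}

\begin{theorem}\label{t:embed}
If\/ $\sys\vdash\Gamma$, then $\Gamma$ is valid.
\end{theorem}

\begin{proof}
We use induction on the $\sys$-proof, with the notation of Figure~\ref{f:M}. Lemmas~\ref{l:basic} and~\ref{l:valid} are applied throughout.
\begin{enumerate}
\item An axiom has the form $\Gamma,F,\lnot F$. It is valid by~\eqref{e:contr}.

\item $(\lor)$. We have $(\Gamma,F\lor G)^*=(\Gamma,F,G)^*$.

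\item $(\land)$. The premises give $\Gamma^*\subseteq\val{F}\cap\val{G}=\val{F\land G}$.

\item $(\cut)$. The premises give $\Gamma^*\subseteq\val{F}\cap\val{F}^\perp$, and~\eqref{e:contr} applies.

\item $(\clo)$ and $(\ind)$. Let $f(S):=\val{A}_{[X:=S]}$, so that $\val{A(F)}=f(\val{F})$ for every formula $F$. Then $\val{A(\mu X.A)}=f(\lfp(f))=\val{\mu X.A}$, which settles $(\clo)$. The premise of $(\ind)$ gives $f(\val{F})\subseteq\val{F}$. Hence $\val{\mu X.A}=\lfp(f)\subseteq\val{F}$, so the conclusion is valid.

\item $(\Box)$. Let $\Gamma=\{G_1,\dots,G_n\}$ and $S_j:=\Diamond(\val{G_j}^\perp)$, so that $\val{\Diamond G_j}=S_j^\perp$. Take $\Delta\in(\Diamond\Gamma,\Box F,\Sigma)^*$. We show for $k=n,\dots,0$ that
\begin{equation}\label{e:box}
\vD\Delta,\Pi_1,\dots,\Pi_k\qquad\text{for all }\Pi_1\in S_1,\dots,\Pi_k\in S_k .
\end{equation}
For $k=n$ write $\Pi_j=\Diamond\Delta_j$ with $\Delta_j\in\val{G_j}^\perp$. By weakening and the premise,
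$\Delta_1\cup\dots\cup\Delta_n\in\Gamma^*\subseteq\val{F}$. Thus $\Pi_1\cup\dots\cup\Pi_n\in\Diamond\val{F}$. Since $\Delta\in\val{\Box F}^\perp=(\Diamond\val{F})^\perp$, we get~\eqref{e:box}.

Now assume~\eqref{e:box} for some $k>0$. It says that $\Delta,\Pi_1,\dots,\Pi_{k-1}$ always lies in $S_k^\perp=\val{\Diamond G_k}$. Since $\Delta\in\val{\Diamond G_k}^\perp$, we get~\eqref{e:box} for $k-1$. For $k=0$ we arrive at $\vD\Delta$.\qedhere
\end{enumerate}
\end{proof}

\section{Cut elimination}\label{s:cut}

It remains to show that valid sequents belong to $D$. For a formula $F$ consider the closed set
\[
\pr(F):=\{\{F\}\}^\perp=\{\Delta :\ \vD\Delta,F\}.
\]
Directly from the definition of $\perp$ we have
\begin{equation}\label{e:pr}
S\subseteq\pr(F)\ \Longrightarrow\ \{F\}\in S^\perp
\qquad\text{and}\qquad
\{F\}\in S\ \Longrightarrow\ S^\perp\subseteq\pr(F).
\end{equation}
The following version of Okada's lemma~\cite{okada} is the only place where we use that $D$ contains the axioms and is closed under the rules of $\sysi$.

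\begin{lemma}\label{l:read}
Let $\theta$ be a substitution of formulae for the free variables of $A$, and assume $v(X)\subseteq\pr(X\theta)$ for each of these variables. Then $\val{A}_v\subseteq\pr(A\theta)$.
\end{lemma}

\begin{proof}
We use induction on $A$, for all $v$ and $\theta$. As $\pr(A\theta)$ is closed, it includes $S^\pp$ whenever it includes $S$.
\begin{enumerate}
\item For $X$ and $p$ there is nothing to show. For $\overline p$, the axiom gives $\{\overline p\}\in\pr(p)$, so $\val{\overline p}=\pr(p)^\perp\subseteq\pr(\overline p)$ by~\eqref{e:pr}.

\item The cases of $\land$, $\lor$ and $\Box$ follow from the induction hypothesis and the inclusions
\begin{gather*}
\pr(F)\cap\pr(G)\subseteq\pr(F\land G),\qquad
\pr(F)\cup\pr(G)\subseteq\pr(F\lor G),\\
\Diamond\pr(F)\subseteq\pr(\Box F).
\end{gather*}
These hold by $(\land)$, by weakening and $(\lor)$, and by $(\Box)$, respectively.

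\item Let $A=\Diamond B$. The induction hypothesis and~\eqref{e:pr} give $\{B\theta\}\in\val{B}_v^\perp$. Hence $\{A\theta\}\in\Diamond(\val{B}_v^\perp)$, and~\eqref{e:pr} yields $\val{A}_v\subseteq\pr(A\theta)$.

\item Let $A$ be $\mu X.B$ or $\nu X.B$, and write $A\theta$ accordingly as $\mu X.C$ or $\nu X.C$. Put $f(S):=\val{B}_{v[X:=S]}$. The induction hypothesis for $v[X:=S]$ and $\theta[X:=F]$ says that for all closed $S$ and all formulae $F$,
\begin{equation}\label{e:step}
S\subseteq\pr(F)\quad\Longrightarrow\quad f(S)\subseteq\pr(C(F)).
\end{equation}
\begin{enumerate}
\item For $\mu$, take $S:=\pr(\mu X.C)$. By~\eqref{e:step} and $(\clo)$ we have $f(S)\subseteq\pr(C(\mu X.C))\subseteq S$. Hence $\lfp(f)\subseteq S$.

\item For $\nu$, take $S:=\gfp(f)$. By the axiom and $(\lor)$, every sequent lies in $\pr(\top)$, so $S\subseteq\pr(\top)$. Since $S=f(S)$, induction on $i$ with~\eqref{e:step} gives $S\subseteq\pr(C^i(\top))$ for all $i$. By $(\omega)$ we conclude $S\subseteq\pr(\nu X.C)$.\qedhere
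\end{enumerate}
\end{enumerate}
\end{proof}

\begin{corollary}\label{c:main}
If\/ $\sys\vdash\Gamma$, then $\Gamma$ belongs to every target. In particular,
\[
\sys\vdash\Gamma\quad\Longrightarrow\quad\sysi\vdash\Gamma .
\]
\end{corollary}

\begin{proof}
For each $F\in\Gamma$, Lemma~\ref{l:read} and~\eqref{e:pr} give $\{F\}\in\val{F}^\perp$. By weakening, $\Gamma\in\Gamma^*$. By Theorem~\ref{t:embed}, $\Gamma^*\subseteq D$. For the second claim take $D=D_0$.
\end{proof}

\section{Effectivity}

The proof just given is intuitionistic and treats $D$ as a parameter. To obtain the algorithm, we only have to read $\Gamma\in D$ as asking for a program that produces derivations.

We identify formulae, sequents and rule instances with their numbers in standard primitive recursive enumerations. We write $e\cdot n$ for the output of program $e$ on input $n$, and $\Lambda n.t$ for a program computing $n\mapsto t$. Any assertion about $e\cdot n$ includes that it is defined. {\em Codes} of derivations are generated by the following clause. If $r$ is an instance of an axiom or rule of $\sysi$ with conclusion $\Gamma$, and $e\cdot i$ is a code for $\Gamma_i$ for each premise $\Gamma_i$ of $r$, then the pair $(r,e)$ is a code for $\Gamma$. A code for $\Gamma$ thus presents a well-founded $\sysi$-derivation of $\Gamma$ in which every node can be computed.

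Let $\HAS$ be intuitionistic second order arithmetic, with full comprehension and induction. We take $\land$, $\to$ and $\forall$ as primitive, the other connectives being definable. We recall the Kreisel--Troelstra extension of Kleene's realizability. Assign to each free set variable $Z$ a relation $R_Z\subseteq\mathbb N^2$. Then a number $e$ {\em realizes}
\begin{enumerate}
\item $s=t$ if this equation is true, and $t\in Z$ if $(e,t)\in R_Z$;
\item $\varphi\land\psi$ if $e$ is a pair of realizers of $\varphi$ and $\psi$;
\item $\varphi\to\psi$ if $e\cdot a$ realizes $\psi$ whenever $a$ realizes $\varphi$;
\item $\forall n\,\varphi(n)$ if $e\cdot n$ realizes $\varphi(n)$ for every $n$;
\item $\forall Z\,\varphi$ if $e$ realizes $\varphi$ for every choice of $R_Z$.
\end{enumerate}
The soundness theorem for realizability states that {\em from an $\HAS$-proof of a sentence one can compute a number that realizes it}; see~\cite[Section~7]{troelstra}.

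Let $\Target(D)$ be the formula of $\HAS$ saying that $D$ is a target. It is the conjunction of seven universally quantified clauses: one for the axioms, one for each of the five rules, and one for weakening.

\begin{lemma}\label{l:formal}
From an $\sys$-proof $\pi$ of\/ $\Gamma$ one can compute an $\HAS$-proof of
\[
\forall D\,(\Target(D)\to\Gamma\in D).
\]
\end{lemma}

\begin{proof}
For a fixed operator form $A$, Definition~\ref{d:val} unfolds into a formula of $\HAS$ that expresses $\Delta\in\val{A}_v$. Its set parameters are $D$ and one set $v(X)$ for each free variable $X$ of $A$. Comprehension provides the set $\val{A}_v$, and equality of sets is read as mutual inclusion.

Given $\pi$, the proof of Corollary~\ref{c:main} needs Theorem~\ref{t:embed} only for the inferences of $\pi$, and it needs the interpretation of only finitely many operator forms. So the inductions on $\pi$, on operator forms, and on $k$ in~\eqref{e:box} are performed outside $\HAS$, each step contributing the piece of proof written out for its case. In Lemma~\ref{l:read} the formulae $X\theta$ are represented by number variables. Thus~\eqref{e:step} is a single formula of $\HAS$, and the induction on $i$ that follows it is an instance of the induction axiom. The facts about syntax that we use, such as $\Delta\cup\Delta=\Delta$ and $B(\theta[X:=F])=C(F)$, are elementary identities about union and substitution, provable in Heyting arithmetic. Finally, no step in Sections~\ref{s:orth}--\ref{s:cut} uses excluded middle or argues by contradiction. In particular, $S^\pp\subseteq S$ is used only for sets that were assumed or shown to be closed.
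\end{proof}

This yields the main result in its effective form.

\begin{corollary}\label{c:eff}
There is an algorithm that transforms every $\sys$-proof of a sequent $\Gamma$ into a code of an $\sysi$-derivation of\/ $\Gamma$. If\/ $\Gamma$ lies in the one-variable fragment, then so does the whole derivation.
\end{corollary}

\begin{proof}
We use the effective counterpart of $D_0$, namely
\[
R_D:=\{(a,\Gamma) : a\cdot\Sigma\text{ is a code for }\Gamma,\Sigma\text{ for every sequent }\Sigma\},
\]
and realize the clauses of $\Target(D)$. Let $r$ be an instance of an axiom or rule of $\sysi$ with premises $\Gamma_i$. From a realizer of the hypothesis of its clause we can compute, uniformly in $i$, numbers $a_i$ with $(a_i,\Gamma_i)\in R_D$.
\begin{enumerate}
\item If $r$ is not an instance of $(\Box)$, let $r_\Sigma$ be $r$ with $\Sigma$ added to its conclusion and to all its premises. The conclusion of the clause is realized by $\Lambda\Sigma.(r_\Sigma,\Lambda i.\,a_i\cdot\Sigma)$.
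\item If $r$ is an instance of $(\Box)$, let $r_\Sigma$ be $r$ with $\Sigma$ added to its conclusion only. Here we take $\Lambda\Sigma.(r_\Sigma,\Lambda i.\,a_i\cdot\emptyset)$.
\item Weakening by $\Delta$ is realized by sending $a$ to $\Lambda\Sigma.\,a\cdot(\Delta\cup\Sigma)$.
\end{enumerate}
Together these programs give a fixed realizer $s$ of $\Target(D)$.

Given an $\sys$-proof of $\Gamma$, compute by Lemma~\ref{l:formal} and soundness a realizer $e$ of the sentence $\forall D\,(\Target(D)\to\Gamma\in D)$. Then $(e\cdot s,\Gamma)\in R_D$, so $(e\cdot s)\cdot\emptyset$ is a code for $\Gamma$. The last claim holds because the premises of a rule of $\sysi$ contain no variables other than those of its conclusion.
\end{proof}

\end{document}
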